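# The Cost of the Extended Subtour Elimination Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended subtour elimination constraints of the asymmetric quadratic traveling salesman problem on $n$ nodes require a tour to visit two consecutive nodes outside each set $S$ with $2\le |S|<n/2$. We show that the smallest linear program that is valid for all tours and implies these constraints has $2^{n^{1/2+o(1)}}$ inequalities, when arbitrary additional variables are allowed. This remains true if the right-hand side $1$ is lowered to any fixed $\alpha>0$. The expense comes from sets of size close to $n/2$. For fixed $\gamma>0$, polynomial size suffices for all sets with $|S|\le(\frac12-\gamma)n$, and we determine the transition up to polylogarithmic factors in the exponent. Semidefinite programs are provably smaller than linear ones here, but they are not compact either: their minimum size lies between $2^{\Omega(n^{1/24})}$ and $2^{O(n^{1/3}\log^2n)}$.

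**Keywords:** polyhedral combinatorics, quadratic traveling salesman problem, extended formulations

**MSC 2010:** 90C57, 90C27, 90C22

## 1 Introduction

In the Quadratic Traveling Salesman Problem the cost of a tour is a sum over its triples of consecutive nodes. The problem arose in bioinformatics [10] and also models turning and reload costs. Fischer [7] studied the polytope of the asymmetric version, and Fischer and Helmberg [8] that of the symmetric one. In both papers the subtour elimination constraints are strengthened to facet defining *extended subtour elimination constraints*.

The ordinary subtour elimination constraints can be imposed by a flow formulation of polynomial size. We ask how large a formulation must be to impose the extended ones. Finding a maximally violated one is **NP**-complete [7, Theorem 3.20], but this does not answer the question, because a larger class of valid inequalities may be easier to handle. Indeed, the other class with a hard separation problem in [7] is implied by a linear program of size $O(n^4)$ (Observation 3.1).

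Exponential lower bounds are known for linear [18] and semidefinite [16] formulations of the matching polytope, for the polytope defined by the comb inequalities [1], and for approximate formulations of the metric traveling salesman problem [17]. These results do not settle our question, since we allow any relaxation that implies one particular class of inequalities. To our knowledge no size bound of this kind was known for the extended subtour elimination constraints, apart from listing them.

The answer is neither polynomial nor fully exponential. The minimum size of a linear program is $2^{n^{1/2+o(1)}}$, even if the constraints only have to hold with a fixed positive right-hand side. Semidefinite programs achieve $2^{O(n^{1/3}\log^2n)}$ and need $2^{\Omega(n^{1/24})}$. Section 2 states these results, together with the dependence of the bounds on $n-2|S|$.

The small relaxations are constructed in Section 3. We use the connection with communication protocols [4], including a Karchmer–Wigderson game as in [2, 9]. Ideas from quantum search were used for semidefinite factorizations in [11].

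The lower bounds are proved in Section 4. Like [12, 13, 14], we pass from a small factorization to a certificate of low degree, and like [9, 18] we study a number of violations minus a constant. The transfer step follows OpenAI's proof for matching [16], which averages the factors one cell at a time and controls the Frobenius norm of a weighted Gram matrix. The smoothing theorem there has a hypothesis that is exponential in the number of states of a cell. Our cells have many states, so we prove variants with polynomial dependence. The obstruction is different as well: parity is replaced by a counting argument, realized by integer flows and by injections.

## 2 The model and its slack matrix

Let $V=\{1,\dots,n\}$ with $n\ge5$. A tour $C$ is a directed Hamiltonian cycle on $V$. Its incidence vector has $x_{ij}=1$ for its arcs and $y_{ijk}=1$ for its *2-arcs*, i.e., its triples of consecutive nodes. The convex hull of these vectors is $P_{\mathbf{AQTSP}_n}$. For $S\subset V$ we always write $T=V\setminus S$. The extended subtour elimination constraints [7, (17)] are
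$$y(S):=\sum_{ijk:\ i\in S,\ j,k\in T}y_{ijk}\ \ge\ 1,\qquad 2\le|S|<\tfrac n2. \tag{1}$$

**Definition 2.1** *Let $1\le\delta\le n-4$ be an integer and $0<\alpha\le1$. A* $(\delta,\alpha)$-relaxation *is a convex set containing $P_{\mathbf{AQTSP}_n}$ whose points satisfy $y(S)\ge\alpha$ for all $S$ with $|S|\ge2$ and $n-2|S|\ge\delta$. We write $\mathrm{lp}_n(\delta,\alpha)$ for the least number of inequalities of a polyhedron that projects onto such a relaxation. We write $\mathrm{sdp}_n(\delta,\alpha)$ for the least order of a linear matrix inequality whose solution set does so. Equations are not counted.*

The constraints (1) correspond to $\delta=\alpha=1$. Throughout, $\alpha$ is fixed, implied constants may depend on it, and
$$\lambda:=\min\{\sqrt n,\ n/\delta\}.$$

**Theorem 2.2** *Fix $0<\alpha\le1$. Whenever $\lambda$ exceeds a constant depending only on $\alpha$,*
$$2^{\Omega(\lambda/\log^{17}\lambda)}\le \mathrm{lp}_n(\delta,\alpha)\le2^{O(\lambda\log^2n)},\qquad 2^{\Omega(\lambda^{1/12})}\le\mathrm{sdp}_n(\delta,\alpha)\le2^{O(n^{1/3}\log^2n)}.$$
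*Moreover, $\mathrm{lp}_n(\delta,\alpha)\le n^{O(n/\delta)}$ for all $\delta$. In particular, $\mathrm{lp}_n(1,\alpha)=2^{n^{1/2+o(1)}}$.*

Given $S\neq\emptyset$ and $C$, a *$T$-arc* is an arc of $C$ with both ends in $T$, and an *$S$-arc* is one with both ends in $S$. Let $e$ and $\bar e$ be their numbers. A *run* is a maximal nonempty path of $T$-arcs, and $N=N(S,C)$ is the number of runs. Each run is entered by exactly one 2-arc counted in (1), so $y(S)=N$ at the tour $C$. Since $C$ enters $S$ as often as it leaves it,
$$e=\bar e+n-2|S|. \tag{2}$$

The *slack matrix* $\mathcal M$ has a row for each set $S$ in Definition 2.1, a column for each tour, and entries $N-\alpha$. We regard $e$, $\bar e$ and $N$ as matrices of the same format and multiply matrices of this format entrywise. A *rectangle* is a product of a set of rows and a set of columns.

The nonnegative rank $\operatorname{rk}_+$ is the least $r$ for which the entries can be written as $\langle A_S,B_C\rangle$ with $A_S,B_C\in\mathbb R^r_+$. The rank $\operatorname{rk}_{\rm psd}$ is defined in the same way with positive semidefinite (psd) $r\times r$ matrices. The factorization theorem for nested pairs (see [3, 5, 19] and [17, Theorem 2.4]) gives
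$$\mathrm{lp}_n\le\operatorname{rk}_+\mathcal M\le\mathrm{lp}_n+1,\qquad \mathrm{sdp}_n\le\operatorname{rk}_{\rm psd}\mathcal M\le\mathrm{sdp}_n+1. \tag{3}$$
The relaxation belonging to a factorization is given by the equations $y(S)-\alpha=\langle A_S,X\rangle$ with a new variable $X\ge0$, respectively $X\succeq0$.

Both ranks are subadditive under sums and under partitions into rectangles, and submultiplicative under entrywise products. Furthermore $\operatorname{rk}_{\rm psd}\le\operatorname{rk}_+$, and the entrywise square of a matrix of rank $r$ has psd rank at most $r$ [5].

Call a matrix *$k$-local* if each column is a nonnegative combination of functions $\mathbf 1[A\subseteq S,\ B\subseteq T]$ with $|A|+|B|\le k$. Its nonnegative rank is then at most $(2n+1)^k$. For example, $N$ and $n-N$ are 3-local, and $N(N-1)$ is 6-local.

**Remark 2.3** On an undirected tour, the left-hand side of the symmetric version of (1) equals $2N$, and its right-hand side is $2$. Theorem 2.2 therefore also holds for the symmetric problem, with right-hand side $2\alpha$.

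## 3 Small relaxations

It suffices to treat $\alpha=1$ in this section.

### 3.1 Classes with compact formulations

We first show that other exponential classes of [7] are cheap. The following observation extends the argument of [7, Theorem 3.8] and is not used later.

**Observation 3.1** *For $i\ne j$ and arbitrary $A,B\subseteq V'=V\setminus\{i,j\}$, the inequality*
$$x_{ij}+x_{ji}+\sum_{l\in A}y_{ilj}+\sum_{k\in B}y_{jki}+\sum_{k\in V'\setminus B,\ l\in V'\setminus A,\ k\ne l}y_{kil}\le1$$
*is valid. These inequalities include the conflicting arcs inequalities (14)–(16) of [7]. Together with $y\ge0$ they have an extended formulation of size $O(n^4)$.*

**Proof.** Let $k$ and $l$ be the predecessor and successor of $i$. If $j\in\{k,l\}$, only an $x$-term is nonzero. Otherwise the first sum needs $l\in A$, the second needs $k\in B$, and the third needs that neither holds. The first two are not both nonzero because $n\ge5$.

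In the notation of [7], the three classes arise from $(A,B)=(\{s_1\},\{s_2\})$, $(S,S)$ and $(S,T)$. Maximizing over $A$ and $B$ is a stable set problem in the bipartite graph that joins $y_{kil}$ to $y_{ilj}$ and $y_{jki}$. Its dual linear program has size $O(n^2)$ for each pair $i,j$. □

For $t\in V$, let $N_t$ be the number of runs not containing $t$ if $t\in T$, and $0$ otherwise.

**Lemma 3.2** *We have $\operatorname{rk}_+N_t=O(n^4)$, even if all nonempty sets $S$ are admitted as rows.*

**Proof.** Split the rows with $t\in T$ according to the least node $s\in S$. A run that avoids $t$ lies on the $t$–$s$-path or on the $s$–$t$-path of the tour. Runs of the first kind correspond to the 2-arcs in $S\times T\times T$ on the $t$–$s$-path. Runs of the second kind correspond to the 2-arcs in $T\times T\times S$ on the $s$–$t$-path. So $N_t$ is 3-local on each part. □

The slack of the constraint [7, (18)] for large sets $S$ is $N_{\bar t}$. That whole class is therefore implied by a linear program of size $O(n^5)$. We record two further consequences.

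- On a rectangle with a common $T$-arc $(t,t')$ we have $N-1=N_t$.
- The matrix $e(N-1)=\sum_{t\neq t'}\mathbf 1[t'\in T]\,x_{tt'}N_t$ has polynomial nonnegative rank.

### 3.2 Linear relaxations

The idea is that a run can be located if it is long, and that many $T$-arcs in short runs force many runs. By (2), many $S$-arcs certify many $T$-arcs.

**Lemma 3.3** *For every $k\ge1$, the matrix $\mathcal M$ can be partitioned into $2^{O(k\log^2n)}$ rectangles. On each of them either there is a common $T$-arc, or $e-k$ is nonnegative with $\operatorname{rk}_+(e-k)\le n^2+1$.*

**Proof.** We give a deterministic protocol in which Alice knows $S$ and Bob knows $C$. They maintain a set of *anchors* in $S$, starting with one node named by Alice. A round has two steps.

1. Let $T'$ be the set of non-anchors at odd distance from the last preceding anchor on $C$. No two of its nodes are consecutive, so $|T'|\le n/2<|T|$. The players repeatedly halve $V$, exchange counts, and keep a half in which $T$ has more nodes than $T'$. This yields a node $t\in T\setminus T'$.

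2. Call a subpath of $C$ *consistent* if its ends lie on different sides of $(S,T)$ exactly when its length is odd. The path from the last anchor before $t$ to $t$ has even length, so it is inconsistent. If an inconsistent path is cut in two, one part is inconsistent. Bisection therefore finds an inconsistent arc, which is a $T$-arc or an $S$-arc.

A round takes $O(\log^2n)$ bits. If it finds a $T$-arc, the players stop. Otherwise the head of the $S$-arc is not yet an anchor, and they make it one. After $k$ rounds they know $k$ distinct $S$-arcs. On the corresponding rectangle, (2) shows that $e-k$ equals $n-2|S|$ plus the number of other $S$-arcs. □

**Lemma 3.4** *Let $1\le k\le n$. On a rectangle where $e-k$ is nonnegative with $\operatorname{rk}_+(e-k)\le n^2+1$, we have $\operatorname{rk}_+(N-1)\le n^{O(n/k)}$.*

**Proof.** Mark every $k$-th arc of $C$, beginning with the arc leaving node $1$. Split the rectangle according to the list of marked arcs and the sides on which their ends lie. This gives $n^{O(n/k)}$ rectangles. If a marked arc is a $T$-arc, Lemma 3.2 applies.

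Otherwise the unmarked arcs form intervals $J$ of fewer than $k$ arcs, and every run lies in one interval. Let $e_J$ and $N_J$ count the $T$-arcs and the runs in $J$. Then
$$k(N-1)=(e-k)+\sum_J(k-e_J)N_J+\sum_Je_J(N_J-1). \tag{4}$$
The factor $k-e_J$ is a nonnegative constant plus the number of arcs of $J$ that are not $T$-arcs. So the first sum is 5-local.

For a $T$-arc $a\in J$, the other runs in $J$ are counted by the first arcs of runs after $a$ and the last arcs of runs before $a$. Summing over $a$ shows that the second sum is 5-local, too. Hence $N-1$ has polynomial nonnegative rank on each part. □

**Theorem 3.5** *We have $\mathrm{lp}_n(\delta,1)\le\min\{n^{O(n/\delta)},\,2^{O(\sqrt n\log^2n)}\}$.*

**Proof.** By (2), Lemma 3.4 applies to the whole matrix with $k=\delta$. For the second bound, combine Lemmas 3.2–3.4 with $k=\lceil\sqrt n\rceil$. □

### 3.3 Semidefinite relaxations

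Here a Chebyshev polynomial replaces the marked arcs.

**Theorem 3.6** *We have $\mathrm{sdp}_n(\delta,1)\le2^{O(n^{1/3}\log^2n)}$.*

**Proof.** Let $n$ be large and apply Lemma 3.3 with $k=\lceil n^{1/3}\rceil$. Rectangles with a common $T$-arc are handled by Lemma 3.2. On the others, $e-k$ and $n-e$ have polynomial nonnegative rank.

Let $T_D$ be the Chebyshev polynomial of degree $D$, and put
$$\beta(z)=T_D\Big(\frac{n+k-2z}{n-k}\Big)^2\Big/\,T_D\Big(\frac{n+k}{n-k}\Big)^2,\qquad h(z)=\frac{1-\beta(z)}z .$$
As $\beta(0)=1$, $h$ is a polynomial. For a suitable $D=O(\sqrt{n/k}\,\log n)$ we have $0\le\beta\le1/(2n^2)$ on $[k,n]$, and hence $h-n\beta/k\ge0$ there.

By the Markov–Lukács theorem, a polynomial $p$ of degree $O(D)$ that is nonnegative on $[k,n]$ is a sum of $O(1)$ squares of degree $O(D)$, each multiplied by $1$, $z-k$, $n-z$ or $(z-k)(n-z)$. Since $e$ has rank at most $n^2$, it follows that $\operatorname{rk}_{\rm psd}p(e)\le n^{O(D)}$.

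Evaluate $h$ and $\beta$ at $e$. From $eh+\beta=1$ we obtain
$$N-1=\Big(h-\frac{n\beta}k\Big)e(N-1)+\frac\beta k\,e(N-1)(n-N+1)+\beta N(N-1)+\frac\beta k(N-1)^2(e-k).$$
Each of $e(N-1)$, $n-N+1$, $N(N-1)$, $(N-1)^2$ and $e-k$ has polynomial psd rank. So $N-1$ has psd rank $n^{O(D)}$ on the rectangle. Summing over the rectangles proves the theorem. □

## 4 Lower bounds

We embed a function of many small cells into $\mathcal M$. A small factorization gives this function an approximate certificate of low degree, which we then rule out. From now on $M:=\lceil2/\alpha\rceil+1$, and $(k)_j$ denotes the falling factorial.

### 4.1 Embedding templates into tours

**Definition 4.1** *A* template *has $m$* cells*. Each cell $v$ owns a set of* ports *and a nonempty set $U_v$ of 0/1-labelings of its ports, called* states*. We require the following.*

- *All states of a cell have the same number of ones.*
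- *Over all cells, the ones outnumber the zeros by exactly two.*
- *The set of all ports is partitioned into* chains*, each of which is a sequence of ordered pairs of ports.*

*For $u\in U=\prod_vU_v$, every chain spells a binary word. Let $\nu(u)$ be the total number of maximal blocks of at least two ones in these words, and put $f(u)=\nu(u)-\alpha$. We write $\tau$ for the number of ports and $q=\max_v|U_v|$.*

Repeating a pair in a word several times in a row does not change $\nu$.

Fix an integer $w\ge2$. A *row input* $a$ gives every cell $v$ a list $(a_{v,1},\dots,a_{v,w})\in U_v^w$. A *column input* $b$ gives every cell $v$ an index $i_v\in\{1,\dots,w\}$ and, for each $j\ne i_v$, a pair $(h_{v,j},h'_{v,j})\in U_v^2$.

Given $b$ and $u$, draw $a$ as follows. Put $a_{v,i_v}=u_v$, and choose each other $a_{v,j}$ from $h_{v,j},h'_{v,j}$ by an independent fair coin. We denote this average by $\mathbb E[\,\cdot\mid b,u]$. All other averages over $a$, $b$ and $u$ are uniform.

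**Lemma 4.2** *If $4w\tau\le\lambda$, there are rows $S(a)$ and columns $C(b)$ of $\mathcal M$ such that $N(S(a),C(b))\le\lambda$ for all $a,b$, and $N(S(a),C(b))=\nu(u)$ whenever $a$ can be drawn from $(b,u)$.*

**Proof.** Take $w$ copies of every port and call them *items*. The list $a$ labels them. For each cell add $w-1$ *pads*. A pad is a set of items with a fixed label, as many as are needed to balance the ones and zeros of one state of the cell. There are $I\le2w\tau\le\lambda/2$ items, and the ones outnumber the zeros by two.

Replace each item by $L=\lfloor n/I\rfloor-1$ nodes. The set $Z$ of remaining nodes satisfies $I\le|Z|<2I$. Let $S(a)$ consist of $Z$ and the nodes of all items labeled $0$. Since $n/I\ge\max\{2\delta,4I\}$,
$$n-2|S(a)|=2L-|Z|\ge2n/I-4-2I\ge\delta .$$
So $S(a)$ is a row of $\mathcal M$.

Given $b$, arrange the selected copies $i_v$ in the chains of the template. Give every other copy $j$ of a cell one of its pads. Under both $h_{v,j}$ and $h'_{v,j}$ the padded copy is balanced. Hence the label patterns $00$ and $11$ occur equally often among its items, and so do $01$ and $10$. Match items with opposite patterns, and let each matched pair be a chain of its own.

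The tour $C(b)$ traverses all chains in turn. For each pair it has a segment that alternates between the $L$ nodes of the first item and the $L$ nodes of the second. After each chain it visits a node of $Z$, and it visits the unused nodes of $Z$ at the end.

At most one run starts in each segment, so $N\le I$. If $a$ is drawn from $(b,u)$, each matched pair has labels $01$ or $10$ and creates no run. The selected copies create $\nu(u)$ runs. □

Consider a single cell $v$ and a function $g$ from $U_v^w$ to a Euclidean space. Write
$$g_b(u)=\mathbb E[g\mid b,u],\qquad \bar g_b=\mathbb E_ug_b(u),\qquad \sigma_b^2=\mathbb E_u\|g_b(u)-\bar g_b\|^2 .$$

**Lemma 4.3** *We have $\mathbb E_b\big(\|\bar g_b\|^2+\frac w2\sigma_b^2\big)\le\mathbb E_a\|g(a)\|^2$.*

**Proof.** Choose an orthonormal basis of the real functions on $U_v$ that contains the constant $1$, and expand $g$ in products of basis functions. Fix the index $i_v$. For $j\ne i_v$, averaging replaces $\chi(a_j)$ by $\frac12(\chi(h_j)+\chi(h'_j))$. These functions remain orthogonal, and the nonconstant ones have squared norm $\frac12$.

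A product with $s$ nonconstant factors contributes to $\sigma_b^2$ if one of them has index $i_v$, and to $\|\bar g_b\|^2$ otherwise. Its squared coefficient therefore enters the left-hand side with weight
$$\Big(1-\frac sw\Big)2^{-s}+\frac w2\cdot\frac sw\,2^{1-s}\le1 .\qquad\square$$

### 4.2 Linear relaxations

For an assignment $\rho$ of states to $|\rho|$ cells, let $\mathbf 1_\rho(u)$ indicate that $u$ extends $\rho$. A *conical $d$-junta* is a nonnegative combination of such functions with $|\rho|\le d$.

**Lemma 4.4** *Let $1\le d\le m$, $\omega=(6m/d)^2$, $w\ge4q^2\omega$ and $4w\tau\le\lambda$. If $\operatorname{rk}_+\mathcal M=r$, there is a conical $d$-junta $G$ with $0\le f-G\le r\lambda2^{-d}$ on $U$.*

**Proof.** First consider one cell and a real function $g\ge0$. With $\mu_b=\min_ug_b(u)$,
$$g_b(u)=\mu_b+\sum_{u'\in U_v}(g_b(u')-\mu_b)\,\mathbf 1[u=u'].$$
All coefficients are nonnegative. Moreover $\mu_b^2\le\bar g_b^{\,2}$ and $\sum_{u'}(g_b(u')-\mu_b)^2\le2q^2\sigma_b^2$. By Lemma 4.3,
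$$\mathbb E_b\Big(\mu_b^2+\omega\sum_{u'}(g_b(u')-\mu_b)^2\Big)\le\mathbb E_ag(a)^2 .$$

Now let $g\ge0$ depend on all cells. Apply this decomposition to the first cell, with the other lists fixed. Then apply it to the second cell in each resulting coefficient, and so on. We obtain $c_\rho(b)\ge0$ with
$$\mathbb E[g\mid b,u]=\sum_\rho c_\rho(b)\mathbf 1_\rho(u),\qquad\sum_\rho\omega^{|\rho|}\,\mathbb E_bc_\rho(b)^2\le\mathbb E_ag(a)^2. \tag{5}$$

Write $N(S(a),C(b))-\alpha=\sum_{j\le r}g_j(a)g'_j(b)$ with nonnegative factors. Discard zero terms and scale so that $\max g_j=1$. Then $g'_j\le\lambda$. Lemma 4.2 and (5) give
$$f(u)=\sum_j\mathbb E_b\big(g'_j(b)\,\mathbb E[g_j\mid b,u]\big)=\sum_\rho c_\rho\mathbf 1_\rho(u),\qquad0\le c_\rho\le r\lambda\,\omega^{-|\rho|/2}.$$
Let $G$ consist of the terms with $|\rho|\le d$. At any $u$, the other terms sum to at most $r\lambda\sum_{s>d}\binom ms\omega^{-s/2}\le r\lambda2^{-d}$. □

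**The flow template.** Let $K=2^\ell$. Take the de Bruijn digraph on $\{0,1\}^\ell$, with arcs from $s_1\dots s_\ell$ to $s_2\dots s_\ell s$, and delete its two loops. Let $E$ be its arc set and fix a root $o$. The cells are the $K$ vertices.

A state of $v$ consists of an integer $z_a\in[-Q,Q]$ for each incident arc $a$ and a *demand* $t_v\in\{-1,0,M\}$, subject to
$$\operatorname{div}z(v)+t_v=\mathbf 1[v=o]. \tag{6}$$
Here $\operatorname{div}$ is outflow minus inflow, and the integer $Q$ is chosen below. The ports and chains are as follows.

- For each arc $a$ and each integer $-Q<i\le Q$, there is a chain of one pair. Its port at the tail has label $1$ exactly if $i\le z_a$. Its port at the head has label $0$ exactly if $i\le z_a$. Each cell uses its own value of $z_a$.
- Each cell has a private chain of $M$ pairs. It spells $(10)^M$, $(11)^M$ or $00(10)^{M-1}$ for $t_v=0$, $M$ or $-1$, respectively.

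By (6), the ones outnumber the zeros by two at the root and by zero elsewhere. So this is a template, with $q\le3(2Q+1)^3$ and $\tau=O(KQ)$.

Every flow $z\in\mathbb Z^E$ determines a demand vector $t$ through (6). We say that $t$ and $z$ have *type $k$* if $t$ has $k$ entries $M$, has $Mk-1$ entries $-1$, and is zero elsewhere. A flow of type $k$ with $\|z\|_\infty\le Q$ defines a point of $U$ at which $f=k-\alpha$.

**Lemma 4.5** *There are constants $\eta,c>0$ and a choice $Q=O(\ell^2)$ such that, for large $\ell$ and $d=\lfloor cK/\ell\rfloor$, no conical $d$-junta $G$ satisfies $f-\eta\le G\le f$ on $U$.*

**Proof.** The constant $\eta$ is fixed at the end, and the constants in $O(\eta)$ below do not depend on it. Put $\varepsilon=\eta/(12M\ell)$ and $Q=\lceil4\ell/\varepsilon\rceil$. Suppose that $G=\sum_\rho c_\rho\mathbf 1_\rho$ is such a junta.

Give a flow $z\in\mathbb Z^E$ the weight $\exp(-\varepsilon\|z\|_1)$. As with the Laplace mechanism of differential privacy, small translations hardly change these weights. A flow *agrees* with $\rho$ if it has the values prescribed by $\rho$ on all arcs incident to the cells of $\rho$. Let $W_\rho(t)$ be the total weight of the flows with demand $t$ that agree with $\rho$. Let $W_0$ be the total weight of all circulations. For $k=1,2,3$ define
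$$\Lambda_k=\frac1{W_0}\sum_\rho c_\rho\,\mathbb E_{t}W_\rho(t),$$
where $t$ is uniform among the demand vectors of type $k$. Only these three types occur below.

**Claim 1:** For each $\rho$ there is a set $X$ of at most $2(\ell+1)|\rho|$ vertices such that $W_\rho(t)\le\exp(\eta)W_\rho(t')$ whenever $t$ and $t'$ agree on $X$.

*Proof of Claim 1.* Let $R$ be the set of cells of $\rho$. Shifting in the bits of $v'$ gives a walk of length $\ell$ from $v$ to $v'$, where a loop means staying in place. For independent uniform $v$ and $v'$, each vertex of this walk is uniform. So the walk meets $R$ with probability at most $(\ell+1)|R|/K$.

Let $X$ be the set of those $v$ whose walk meets $R$ for at least half of all $v'$. Then $|X|\le2(\ell+1)|R|$. Any two vertices outside $X$ have walks that avoid $R$ and end in a common vertex.

The vector $t-t'$ vanishes on $X$, has sum zero, and has 1-norm at most $12M$. It is therefore the divergence of an integer flow of 1-norm at most $12M\ell$ that uses no arc incident to $R$. Adding this flow is a bijection between the flows counted in $W_\rho(t)$ and in $W_\rho(t')$. It changes each weight by a factor of at most $\exp(\eta)$.

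**Claim 2:** $\Lambda_k=k-\alpha+O(\eta)$ for large $\ell$.

*Proof of Claim 2.* The same translation argument shows that the flows with demand $t$ have total weight $(1+O(\eta))W_0$.

Next we bound the weight of large flows. Up to normalization, $\exp(-\varepsilon|j|)$ is the distribution of the difference of two independent, identically distributed geometric variables. Fix an arc $a$. The total weight of the flows on $E\setminus\{a\}$ with divergence $\beta$ is thus proportional to $\Pr[D-D'=\beta]$, for independent and identically distributed random vectors $D,D'$. By the Cauchy–Schwarz inequality this is largest at $\beta=0$.

Consequently, the flows with demand $t$ and $z_a=j$ have weight at most $\exp(-\varepsilon|j|)W_0$. Those with $\|z\|_\infty>Q$ have weight at most
$$4K\varepsilon^{-1}\exp(-\varepsilon Q)\,W_0\le4K^{-4}\varepsilon^{-1}W_0 .$$

Let $G(z)$ be the sum of the $c_\rho$ with which $z$ agrees. If $z$ has type $k$ and $\|z\|_\infty\le Q$, then $G(z)$ lies between $k-\alpha-\eta$ and $k-\alpha$. For any other flow of type $k$, give arbitrary states to the cells with an incident value outside $[-Q,Q]$, and keep the remaining states. This yields $u\in U$ with $G(z)\le G(u)\le\tau$. Since $\tau K^{-4}/\varepsilon\to0$, the claim follows.

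**Claim 3:** For small enough $c$ there are $\gamma_{jl}\ge0$ such that
$$P(k)=\sum_{j,l}\gamma_{jl}\,(k)_j\,(Mk-1)_l$$
satisfies $P(k)=k-\alpha+O(\eta)$ for $k=1,2,3$.

*Proof of Claim 3.* Fix $\rho$ and a pattern on its set $X$ with $j$ entries $M$, with $l$ entries $-1$, and with zeros elsewhere. If the pattern occurs in type $k$, a uniform $t$ of that type has it with probability
$$\frac{(k)_j(Mk-1)_l}{(K)_{j+l}}\cdot\theta,\qquad1-\frac{4M|X|}{K-4M}\le\theta\le1 .$$
Here $\theta$ is the conditional probability of the zeros, estimated by a union bound. For small $c$ and large $\ell$ we have $\theta\ge1-\eta$. If the pattern does not occur in type $k$, the numerator is zero.

By Claim 1, $W_\rho(t)$ depends only on the pattern, up to a factor $1+O(\eta)$, even across different types. Summing over patterns and over $\rho$ gives $\Lambda_k=(1+O(\eta))P(k)$ with coefficients $\gamma_{jl}\ge0$ independent of $k$. Now use Claim 2.

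**Claim 4:** Each polynomial $p(k)=(k)_j(Mk-1)_l$ satisfies
$$\Big(3+\frac1{M-1}\Big)p(1)-3p(2)+p(3)\ge0. \tag{7}$$

*Proof of Claim 4.* If $j+l\le2$, then $3p(1)-3p(2)+p(3)=p(0)$. This is negative only for $p(k)=Mk-1$, where (7) holds with equality. If $j+l\ge3$ and $p(2)>0$, each linear factor grows by a factor of at least $\frac32$ from $k=2$ to $k=3$. Hence $p(3)\ge3p(2)$. The case $p(2)=0$ is clear.

By Claim 4, (7) holds for $P$. With Claim 3 this gives
$$0\le-\alpha+\frac{1-\alpha}{M-1}+O(\eta)\le-\frac\alpha2+O(\eta),$$
which is false for a small enough constant $\eta$. □

**Theorem 4.6** *For large $\lambda$ we have $\mathrm{lp}_n(\delta,\alpha)\ge2^{\Omega(\lambda/\log^{17}\lambda)}$.*

**Proof.** In the flow template, $m=K$, $q=O(\ell^6)$, $\tau=O(K\ell^2)$ and $d=\Theta(K/\ell)$. Lemma 4.4 then needs $\omega=O(\ell^2)$ and $w=O(\ell^{14})$. The condition $4w\tau\le\lambda$ can thus be met with $K=\Theta(\lambda/\log^{16}\lambda)$. Lemmas 4.4 and 4.5 give $\operatorname{rk}_+\mathcal M\ge\eta2^d/\lambda$, and (3) finishes the proof. □

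### 4.3 Semidefinite relaxations

A function on $U$ has *degree at most $d$* if it is a linear combination of the $\mathbf 1_\rho$ with $|\rho|\le d$. A *$d$-sos* is a sum of squares of such functions. The next two lemmas take the place of Lemmas 4.4 and 4.5. They are proved in the appendix.

**Lemma 4.7** *Let $\omega=4mq$, $w\ge2\omega^2$ and $4w\tau\le\lambda$. If $\operatorname{rk}_{\rm psd}\mathcal M=r$, then for every $d$ there is a $d$-sos $\Phi$ with $|f-\Phi|\le2r^2\lambda2^{-d}$ on $U$.*

**Lemma 4.8** *There is a constant $c>0$ such that for every large $K$ there is a template with $m,q=O(K)$ and $\tau=O(K^2)$ for which no $\lfloor c\sqrt K\rfloor$-sos $\Phi$ satisfies $|f-\Phi|\le\alpha/8$ on $U$.*

**Theorem 4.9** *For large $\lambda$ we have $\mathrm{sdp}_n(\delta,\alpha)\ge2^{\Omega(\lambda^{1/12})}$.*

**Proof.** For the template of Lemma 4.8 we can take $w=O(K^4)$. So $4w\tau\le\lambda$ can be met with $K=\Theta(\lambda^{1/6})$. With $d=\lfloor c\sqrt K\rfloor$, the two lemmas give $2r^2\lambda2^{-d}>\alpha/8$ for $r=\operatorname{rk}_{\rm psd}\mathcal M$. Now use (3). □

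Theorems 3.5, 3.6, 4.6 and 4.9 together prove Theorem 2.2. For the full class (1), the linear exponent is $\frac12$. The semidefinite exponent lies between $\frac1{24}$ and $\frac13$, and we have not determined it.

## Appendix

**Proof of Lemma 4.7.** All matrix norms are Frobenius norms unless stated otherwise. For each cell choose an orthonormal basis $\chi_0=1,\chi_1,\dots$ of the real functions on $U_v$. Put
$$\phi_v(u)=\big(1,\ \omega^{-1/2}\chi_1(u),\ \omega^{-1/2}\chi_2(u),\dots\big)^\top .$$

**Claim:** For every psd-valued function $\Gamma$ on $U_v^w$ there are psd matrices $\Gamma'(b)$ with
$$\mathbb E[\Gamma\mid b,u]=(\phi_v(u)\otimes \mathrm{Id})^\top\,\Gamma'(b)\,(\phi_v(u)\otimes \mathrm{Id}),\qquad\mathbb E_b\|\Gamma'(b)\|^2\le\mathbb E_a\|\Gamma(a)\|^2 .$$

*Proof of the claim.* Fix $b$ and use the notation of Lemma 4.3. Let $X_u=\Gamma_b(u)^{1/2}=\sum_i\chi_i(u)\hat X_i$. Put
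$$R=[\hat X_0,\ \sqrt\omega\hat X_1,\ \sqrt\omega\hat X_2,\dots],\qquad\Gamma'(b)=R^\top R .$$
The identity holds because $X_u=R(\phi_v(u)\otimes\mathrm{Id})$.

Let $W=\mathbb E_u(X_u-\hat X_0)^2$. Then $\bar\Gamma_b=\hat X_0^2+W$, and
$$\|\Gamma'(b)\|^2=\|RR^\top\|^2=\|\bar\Gamma_b+(\omega-1)W\|^2 .$$

Put $Y=\bar\Gamma_b^{1/2}$ and $\Delta_u=X_u-Y$. We have $\Gamma_b(u)-\bar\Gamma_b=X_u\Delta_u+\Delta_uY$. The cross term $\operatorname{tr}(\Delta_uX_u\Delta_uY)$ is the trace of a product of two psd matrices, so it is nonnegative. Hence
$$\|\Gamma_b(u)-\bar\Gamma_b\|^2\ge\|\Delta_uY\|^2=\operatorname{tr}(\bar\Gamma_b\Delta_u^2).$$
Since $W\preceq\mathbb E_u\Delta_u^2$ and $W\preceq\bar\Gamma_b$, it follows that $\operatorname{tr}W^2\le\operatorname{tr}(\bar\Gamma_bW)\le\sigma_b^2$. Thus $\|\Gamma'(b)\|^2\le\|\bar\Gamma_b\|^2+\omega^2\sigma_b^2$. As $\omega^2\le w/2$, Lemma 4.3 proves the claim.

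By [5, Corollary 6.8], a matrix with entries in $[0,\lambda]$ and psd rank at most $r$ has a psd factorization of order $r$ in which the largest operator norms of the row and column factors have product at most $r\lambda$. So we may write
$$N(S(a),C(b))-\alpha=\langle A(a),B(b)\rangle,\qquad\max_a\|A(a)\|\cdot\max_b\|B(b)\|\le r^2\lambda .$$

Apply the claim to $A$, one cell after another, keeping the data of the other cells fixed at each step. With $\phi(u)=\bigotimes_v\phi_v(u_v)$ we obtain psd matrices $\Gamma(b)$ such that
$$\mathbb E[A\mid b,u]=(\phi(u)\otimes\mathrm{Id})^\top\Gamma(b)(\phi(u)\otimes\mathrm{Id}),\qquad\mathbb E_b\|\Gamma(b)\|^2\le\max_a\|A(a)\|^2 .$$
Let $\Gamma_{\chi\chi'}(b)$ be the $r\times r$ blocks of $\Gamma(b)$, and put $G_{\chi\chi'}=\mathbb E_b\langle\Gamma_{\chi\chi'}(b),B(b)\rangle$. Then $G$ is psd and $\|G\|\le r^2\lambda$. By Lemma 4.2, $f(u)=\phi(u)^\top G\phi(u)$.

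We have $\sum_{i\ge1}\chi_i(u_v)^2=|U_v|-1$. The coordinates of $\phi(u)$ that involve exactly $s$ cells therefore have total squared norm at most $(mq/\omega)^s=4^{-s}$. Let $\phi'$ keep the coordinates with $s\le d$ and be zero elsewhere. Then $\Phi=\phi'^\top G\phi'$ is a $d$-sos, and
$$|f-\Phi|\le2\|G\|\,\|\phi\|\,\|\phi-\phi'\|\le2r^2\lambda2^{-d}.\qquad\square$$

**Proof of Lemma 4.8.** Write $[K]=\{1,\dots,K\}$. The cells are $K+1$ *pigeons* and a set $H$ of *holes*, which is the disjoint union of $H_1=[K]\times[M]$ and $H_2=[K]$. A pigeon chooses one hole. A hole accepts one pigeon or is empty. The ports and chains are as follows.

- Each pigeon–hole pair has a chain of one pair of ports. The pigeon's port is $1$ exactly if it chooses this hole. The hole's port is $0$ exactly if it accepts this pigeon.
- Each hole has a further pair of ports. The first is constantly $1$ in $H_1$ and constantly $0$ in $H_2$. The second is $1$ exactly if the hole is not empty.
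- For each $i\in[K]$, the further pairs of the holes $(i,1),\dots,(i,M)$ form one chain. Each further pair in $H_2$ is a chain of its own.

The number of ones in each cell is constant. For $\xi,\xi'\in\{0,1\}^K$ with $|\xi|=k$ and $|\xi'|=Mk-1$, let
$$O=\{(i,j)\in H_1:\xi_i=1\}\cup\{i\in H_2:\xi'_i=0\}.$$
Then $|O|=K+1$. Every bijection $\pi$ from the pigeons to $O$ defines a point of $U$. At this point the ones outnumber the zeros by $2Mk-2(Mk-1)=2$, and $f=k-\alpha$. So we have a template with the stated parameters.

Suppose that $\Phi$ is a $d$-sos with $|f-\Phi|\le\eta:=\alpha/8$, where $d=\lfloor c\sqrt K\rfloor$.

**Claim 1:** There is a sum $\Psi$ of squares of polynomials of degree at most $2d$ in $(\xi,\xi')$ that equals the average of $\Phi$ over $\pi$ whenever $|\xi'|=M|\xi|-1$.

*Proof of Claim 1.* For injections $\pi$ into $H$, the indicator of any state of a cell is an affine function of the variables $\mathbf 1[\pi(p)=h]$. These sum to one over $h$ for each pigeon $p$. A function $g$ of degree at most $d$ can therefore be written as $\sum_\sigma c_\sigma\mathbf 1[\pi\supseteq\sigma]$. Here $\sigma$ ranges over the injections of exactly $d$ pigeons into $H$, and the $c_\sigma$ do not depend on $O$.

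The Gram matrix $\big(\Pr[\pi\supseteq\sigma,\ \pi\supseteq\sigma']\big)$, indexed by injections into $O$, commutes with all permutations of $O$. So does its psd square root. An entry $\kappa(\sigma,\sigma')$ of this square root thus depends only on the domains of $\sigma,\sigma'$ and on the equalities among their values. The function $\kappa$ is the same for all $O$, because $|O|=K+1\ge2d$ is fixed.

Let $o_\sigma$ indicate that the image of $\sigma$ lies in $O$. This is a polynomial of degree at most $d$ in $(\xi,\xi')$, and
$$\mathbb E_\pi g^2=\sum_\sigma\Big(o_\sigma\sum_{\sigma'}\kappa(\sigma,\sigma')\,c_{\sigma'}o_{\sigma'}\Big)^2 .$$
This proves Claim 1.

We use the harmonic decomposition behind Blekherman's theorem [6, 15]. For $j\le K/2$, let $\mathcal H_j$ be the space of homogeneous multilinear polynomials of degree $j$ annihilated by $\sum_i\partial/\partial\xi_i$. The following facts hold.

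- Every polynomial of degree at most $D\le K/2$ agrees on $\{0,1\}^K$ with a sum $\sum_{i+j\le D}|\xi|^ih_{ij}(\xi)$, where $h_{ij}\in\mathcal H_j$.
- On each slice $|\xi|=k$, different spaces $\mathcal H_j$ are orthogonal.
- For $h,h'\in\mathcal H_j$, the average of $hh'$ over this slice is $(k)_j(K-k)_j\langle h,h'\rangle_j$, for an inner product independent of $k$.

Apply these facts to both $\xi$ and $\xi'$. The average of $\Psi$ over $|\xi|=k$ and $|\xi'|=k'$ is then
$$\sum_{j,l}(k)_j(K-k)_j\,(k')_l(K-k')_l\,s_{jl}(k,k'),$$
where every $s_{jl}$ is a sum of squares and every term has degree at most $D=8d$.

Substitute $k'=Mk-1$ and call the resulting polynomial $P(k)$. At the integers $1\le k\le K':=\lfloor K/M\rfloor$, all terms are nonnegative and $|P(k)-(k-\alpha)|\le\eta$.

**Claim 2:** Let $4D^2\le K'$. If a polynomial $p$ of degree at most $D$ satisfies $|p|\le1$ at $1,\dots,K'$, then $|p|\le2$ and $|p'|\le4D^2/K'$ on $[0,K']$.

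*Proof of Claim 2.* Let $\mu=\max_{[0,K']}|p|$. Markov's inequality gives $|p'|\le2D^2\mu/K'\le\mu/2$. Every point of the interval is within distance $1$ of one of the given integers. So $\mu\le1+\mu/2$, and the claim follows.

Choose $c$ so small that $4D^2/K'<\alpha/4$, and evaluate $P$ at $k_0=1/M\le\alpha/2$. Claim 2, applied to $(P(k)-k+\alpha)/\eta$, gives
$$P(k_0)\le k_0-\alpha+2\eta\le-\alpha/4 .$$

On the other hand, $k'=0$ at $k_0$. Hence the terms with $l\ge1$ vanish there, and the terms with $l=0$ and $j\le1$ are nonnegative. The terms with $j\ge2$ sum to $k\,p(k)$ for a polynomial $p$ with $p(1)=0$. At the integers $1,\dots,K'$ we have $0\le kp(k)\le P(k)\le k$. Claim 2 yields $|p(k_0)|\le4D^2/K'$. Therefore $P(k_0)\ge-4D^2/K'>-\alpha/4$, a contradiction. □
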